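# Closed-Form Minimum-Time Attitude Kinematics under Equal Per-Axis Rate Limits, with an Advance Compatibility Test for Performance Envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prescribed performance envelope can demand faster convergence than a spacecraft's angular velocity limit permits. This paper solves the underlying minimum-time problem in closed form, for attitude kinematics in which each of the three body rates is bounded by the same constant $\Omega$. For every attitude, three sign tests select an explicit, globally optimal maneuver with at most three switchings. Three switchings are necessary on an open set. The worst-case time is exactly $4\pi/(3\sqrt3\,\Omega)$, which is 23% below the eigenaxis value. For a fixed target and an envelope $\rho(t)$ common to the three error components, the optimal maneuver satisfies every compatible envelope up to a widening of $2\rho(t)^2$. In general, no single maneuver can improve the order of this widening. Bounds are also obtained for known rate-limited moving targets, and for torque-limited motion with known dynamics and a positive torque margin.

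## I. INTRODUCTION

Prescribed performance control confines the attitude error to an envelope chosen by the designer [1]. Attitude sensors also impose a bound on each body rate. Lei et al. [2] pointed out that these two requirements can contradict each other. They explain the conflict through a fastest error trajectory, which they do not compute. They regard the conflict as hard to characterize before the maneuver, and therefore detect it online and widen the envelope. This leaves open how fast the error can actually be removed and how much widening is needed.

Related schemes relax a soft envelope when it conflicts with a hard output constraint [3] or with saturation [4]. Dong, Guo and Berger [5] give sufficient feasibility conditions for multivariable systems and an exact input threshold for a scalar plant. These works do not determine which attitudes are reachable under a rate limit.

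Rate-limited slews are commonly designed about the eigenaxis [6], [7]. Bilimoria and Wie [8] showed numerically that eigenaxis slews are generally not time-optimal under per-axis torque bounds, and Byers and Vadali [9] gave approximate switching times for that problem.

Exact kinematic results are available with fewer inputs. Boscain and Chitour [10] studied one bounded input with drift on $SO(3)$. Boscain et al. [11] studied two bounded inputs with drift on the sphere, where interior bang arcs have equal durations. Extremals for polygonal and polyhedral control sets on Lie groups are described in [12], [13].

The closest work is that of Billig [14], who treats two rotation axes and reduces the problem to a finite list of patterns, to be solved and compared for each target. The four patterns used below have the same shapes as those in his Theorem 1.1. To our knowledge, the minimum time and the optimal maneuver for three independently bounded rates have not been determined before.

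The main contributions, all for equal per-axis rate limits, are as follows.

1. Theorem 1 gives the kinematic minimum time and an optimal maneuver for every attitude. No root finding or comparison of candidates is required.
2. Theorem 2 identifies the slowest rotation axis for each rotation angle and gives the exact worst-case time.
3. Theorem 3 treats a fixed target and an arbitrary common envelope. It decides compatibility in advance, up to a second-order widening, and shows that a pointwise fastest error trajectory need not exist.

Theorems 1–3 take the angular velocity as the input. Corollaries 1 and 2 give two-sided bounds for moving targets and torque limits.

*Notations.* A unit quaternion is $q=(w,x,y,z)\in\mathbb S^3$, with vector part $v=(x,y,z)$, and $m(q)=\|v\|_\infty$. Vectors are identified with pure quaternions, and $R(q)\xi=q\xi q^{-1}$. The complex unit is $\mathrm i$, and $\iota=\sqrt3\,\mathrm i$. We write $c_\varphi=\cos\varphi$ and $s_\varphi=\sin\varphi/\sqrt3$, so that $e^{\mathrm i\varphi}=c_\varphi+\iota s_\varphi$. Arguments lie in $(-\pi,\pi]$, with $\arg0=0$.

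## II. PRELIMINARIES

**Definition 1.** $T(q)$ is the infimum of the times in which
$$\dot q=\tfrac12q\,\omega,\qquad\|\omega\|_\infty\le1,\tag{1}$$
can be steered from $1$ to $q$ or $-q$ by a measurable control.

**Definition 2.** For $\|U\|_\infty=1$, put $U(\varphi)=\cos\varphi+\sin\varphi\,U/\|U\|_2$. For $\varphi\ge0$, this *arc* is produced by the control $\omega=U$ in time $2\varphi/\|U\|_2$. A *word* is a product of arcs, executed from left to right. Its *duration* is the sum of their times.

**Lemma 1.** $T$ is invariant under $q\mapsto-q$ and under signed permutations of $v$, and $T(q^{-1}q')$ is a metric on attitudes. With $\psi(r)=\frac2{\sqrt3}\arcsin(\sqrt3\,r)$,
$$m\le\tfrac12(e^T-1),\qquad m\le\sin\tfrac{\sqrt3T}2\ \text{ if }\sqrt3T\le\pi,\qquad T\le\psi(m)\ \text{ if }m\le\tfrac1{\sqrt3}.\tag{2}$$

*Proof.* Inversion of $q$ corresponds to reversing the control in time and negating it. A rotation of the cube acts in the same way on $v$ and $\omega$. Hence a signed permutation $\Pi$ of $v$ is realized by applying $\Pi$ to the control, and also reversing the control in time if $\det\Pi=-1$. Concatenation gives the triangle inequality.

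Along (1) we have $\dot m\le\frac12(1+2m)$, and the rotation angle grows at rate at most $\sqrt3$. These give the first two bounds. The eigenaxis maneuver takes time $2m\arcsin\|v\|_2/\|v\|_2$, and $\|v\|_2\le\sqrt3m$. This gives the third. ∎

The next lemma is a simple form of the classical verification principle [15].

**Lemma 2.** Let $F:\mathbb S^3\to\mathbb R$ be continuous and even, with $F(1)=0$. Let $N\ne\mathbb S^3$ be the zero set in $\mathbb S^3$ of a polynomial. Suppose that, off $N$, $F$ is $C^1$ and
$$\Big|\tfrac{d}{d\epsilon}F(qe^{\epsilon\xi/2})\big|_{\epsilon=0}\Big|\le\|\xi\|_\infty\qquad\text{for all }\xi.$$
Then $F\le T$.

*Proof.* If $q\notin N$, the analytic curve $t\mapsto qe^{t\xi/2}$ meets $N$ at finitely many times in any bounded interval. Hence $F(qe^{t\xi/2})-F(q)\le t\|\xi\|_\infty$ for $t\ge0$. Since $N$ is nowhere dense, this extends to all $q$. Thus $F$ grows at rate at most one along piecewise constant controls. Approximation in $L^1$ covers measurable controls. ∎

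## III. PROBLEM FORMULATION

### A. System Modeling

Let $q_s$ be the spacecraft attitude, $q_d$ the target, and $q_e=q_d^{-1}q_s$ the error, with initial value $q_0$. The model is
$$\dot q_s=\tfrac12q_s\,\omega,\qquad J\dot\omega+\omega\times J\omega=\tau+d.\tag{3}$$
Except in Corollary 2, only the first equation is used. Except in Corollary 1, the target is fixed, so that $\dot q_e=\frac12q_e\omega$.

### B. Constraint Description

A motion is *admissible* if $|\omega_j(t)|\le\Omega$ for $j=1,2,3$, which is the rate constraint of [2]. An *envelope* is any function $\rho:[0,\infty)\to[0,\infty)$. It is *compatible* with $q_0$ if some admissible motion satisfies
$$m(q_e(t))\le\rho(t)\qquad\text{for all }t\ge0.\tag{4}$$
The strict version of (4) used in [2] then holds after adding any positive constant to $\rho$.

### C. Control Objective

The objective is to compute the minimum reorientation time $T(q_0)/\Omega$, to find a maneuver attaining it, and to use these to decide compatibility before the maneuver starts.

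## IV. MINIMUM-TIME MANEUVER DESIGN

### A. Motivation

A rotation about one body axis leaves two rate limits unused. If the other two rates run through the corners of their square, noncommutativity produces extra rotation about the first axis. We therefore use the four corners of one face of the cube and one edge midpoint:
$$A=(1,-1,-1),\quad B=(1,1,-1),\quad C=(1,1,1),\quad D=(1,-1,1),\quad S=(1,1,0).$$
The candidate words are
$$\begin{aligned}W_1&=C(\alpha)\,S(\beta)\,C(\gamma),&\qquad W_2&=B(\alpha)\,S(\beta)\,C(\gamma),\\W_3&=B(\alpha)\,C(\beta)\,D(\gamma),&W_4&=A(\alpha)\,B(\beta)C(\beta)\,D(\gamma).\end{aligned}\tag{5}$$
Let $M_k(\beta)=W_k(0,\beta,0)$ denote the middle part. By Lemma 1, it suffices to treat the chamber
$$\mathcal K=\{q\in\mathbb S^3:\ w\ge0,\ x\ge y\ge z\ge0\}.$$

### B. System Transformation

Throughout, abbreviate
$$c=c_\beta,\qquad s=s_\beta,\qquad\kappa=c-s=\tfrac2{\sqrt3}\sin(\tfrac\pi3-\beta),\qquad u=2\kappa^2-1.$$
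Direct multiplication gives $M_4=(c^2-s^2,\ 2cs+2s^2,\ 2cs-2s^2,\ 0)$. Define complex linear forms $X_k,Y_k$ as follows.

| $k$ | $X_k(q)$ | $Y_k(q)$ | $X_k(M_k)$ | $Y_k(M_k)$ |
|---|---|---|---|---|
| 1 | $3w+\iota(x+y+z)$ | $x+y-2z+\iota(x-y)$ | $3\cos\beta+\iota\sqrt2\sin\beta$ | $\sqrt2\sin\beta$ |
| 2 | $2w-x+y+\iota(x+y)$ | $w+x-y+\iota z$ | $2\cos\beta+\iota\sqrt2\sin\beta$ | $\cos\beta$ |
| 3 | $w+y+z+\iota x$ | $\frac12[2w-y-z+\iota(z-y)]$ | $c+2s+\iota s$ | $\kappa$ |
| 4 | $2w+x+y+\iota(x-y)$ | $w-x-y+\iota z$ | $2(c^2+2cs-s^2)+4\iota s^2$ | $u$ |

The parameter $\beta$ is restricted to
$$I_1=I_2=[0,\tfrac\pi2],\qquad I_3=[0,\tfrac\pi3],\qquad I_4=[0,\beta_*],\qquad\beta_*=\tfrac\pi3-\arcsin\sqrt{3/8}<\tfrac\pi8.$$
On $I_k$, the value $Y_k(M_k)$ is nonnegative and strictly monotone. Put $\mu_k(\beta)=\arg X_k(M_k)\in[0,\pi/2]$.

The following lemma is a quaternion form of the generalized Euler angle decomposition [16].

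**Lemma 3.** For all real $\alpha,\gamma$,
$$X_k(W_k)=e^{\mathrm i(\alpha+\gamma)}X_k(M_k),\qquad Y_k(W_k)=e^{\mathrm i(\gamma-\alpha)}Y_k(M_k).\tag{6}$$
Conversely, if $q\in\mathbb S^3$, $\beta\in I_k$ and $|Y_k(q)|=Y_k(M_k(\beta))$, then $q=W_k(\alpha,\beta,\gamma)$ with
$$\alpha+\gamma=\arg X_k(q)-\mu_k(\beta),\qquad\gamma-\alpha=\arg Y_k(q).\tag{7}$$

*Proof.* Quaternion multiplication gives
$$\begin{aligned}
Aq&=(-x+y+z,\ w+y-z,\ -w-x-z,\ -w+x+y),\\
Bq&=(-x-y+z,\ w+y+z,\ w-x-z,\ -w-x+y),\\
Cq&=(-x-y-z,\ w-y+z,\ w+x-z,\ w-x+y),\\
qC&=(-x-y-z,\ w+y-z,\ w-x+z,\ w+x-y),\\
qD&=(-x+y-z,\ w+y+z,\ -w-x+z,\ w-x-y).
\end{aligned}\tag{8}$$
Let $U$ and $V$ be the first and last controls of $W_k$. Substitution shows that
$$X_k(Uq)=X_k(qV)=\iota X_k(q),\qquad-Y_k(Uq)=Y_k(qV)=\iota Y_k(q),$$
which proves (6).

Next, $\|q\|_2^2$ is a linear combination of $|X_k|^2$ and $|Y_k|^2$. For $k=1,\dots,4$, the coefficients are $(\frac19,\frac16)$, $(\frac16,\frac13)$, $(\frac13,\frac23)$ and $(\frac16,\frac13)$. Hence $(X_k,Y_k)$ determines $q$, and $|Y_k|$ determines $|X_k|$ on $\mathbb S^3$. The converse follows. ∎

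### C. Selection of the Maneuver

Define
$$\begin{aligned}
G_1&=\operatorname{Im}(Y_2\overline{Y_1})/\sqrt3=z(x+y-2z)-(x-y)(w+x-y),\\
G_2&=\tfrac12(|Y_2|^2-1)=w(x-y)-xy+z^2,\\
G_3&=2|Y_3|^2-1-|Y_4|.
\end{aligned}$$
Partition $\mathcal K$ into four regions and choose $\beta$ as follows.

| Region | Condition | $\beta$ | $\ell_k$ |
|---|---|---|---|
| $\mathcal R_1$ | $G_2\le0,\ G_1\ge0$ | $\arcsin(\lvert Y_1\rvert/\sqrt2)$ | $\sqrt2$ |
| $\mathcal R_2$ | $G_2\le0,\ G_1<0$ | $\arccos\lvert Y_2\rvert$ | $\sqrt2$ |
| $\mathcal R_3$ | $G_2>0,\ G_3\le0$ | $\frac\pi3-\arcsin(\frac{\sqrt3}2\lvert Y_3\rvert)$ | $2/\sqrt3$ |
| $\mathcal R_4$ | $G_2>0,\ G_3>0$ | $\frac\pi3-\arcsin\sqrt{\frac38(1+\lvert Y_4\rvert)}$ | $4/\sqrt3$ |

For $q\in\mathcal R_k$, use the word $W_k$ with $\alpha,\gamma$ from (7), and set
$$T_k(q)=\tfrac2{\sqrt3}\big[\arg X_k(q)-\mu_k(\beta)\big]+\ell_k\beta.\tag{9}$$
A point is called *regular* if $w>0$, $x>y>z>0$, and both inequalities defining its region are strict.

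## V. OPTIMALITY AND COMPATIBILITY ANALYSIS

### A. Main Theorems

**Theorem 1.** For every $q\in\mathcal R_k$, the parameters $\alpha,\beta,\gamma$ are well defined and nonnegative. The word $W_k$ reaches $q$ and is time-optimal for (1) among all measurable controls:
$$T(q)=T_k(q).$$
At regular points of $\mathcal R_3$ and $\mathcal R_4$, the optimal control is unique. Thus three switchings always suffice, and they are necessary on a nonempty open set.

**Theorem 2.** If $q$ has rotation angle $\theta\in[0,\pi]$, then
$$\theta/\sqrt3\le T(q)\le T_{\rm ax}(\theta):=T(\cos\tfrac\theta2,\sin\tfrac\theta2,0,0).$$
The function $T_{\rm ax}$ is strictly increasing, and
$$\max_qT(q)=T_{\rm ax}(\pi)=\frac{4\pi}{3\sqrt3}.$$

For a fixed target, let $q_e^*(t)$ retrace the optimal word for $q_0$ backward at rate $\Omega$ and then remain at the target. Its error profile $m^*(t)=m(q_e^*(t))$ is explicit and does not depend on any envelope.

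**Theorem 3.** Consider the kinematic model with a fixed target.

(i) Every envelope $\rho\ge m^*$ is compatible. Conversely, every compatible envelope satisfies
$$T(q_0)-\Omega t\le\psi(\rho(t))\qquad\text{whenever }\rho(t)\le1/\sqrt3,\tag{10}$$
and
$$m^*(t)\le\min\{\rho(t)+2\rho(t)^2,\ \sqrt3\,\rho(t)\}\qquad\text{for all }t.\tag{11}$$

(ii) For each $0\le\lambda<1/50$, there is an initial error $q_0$ for which no single admissible motion satisfies $m(q_e)\le\rho+\lambda\rho^2$ for all compatible envelopes $\rho$.

Taking $\lambda=0$ in (ii) shows that, in general, no motion minimizes $m(q_e(t))$ at all times. By (11), the time-optimal motion does so up to second order.

### B. Moving Targets and Torque Limits

**Corollary 1.** Consider the kinematic model with a target $q_d(\cdot)$ that is known in advance and is itself an admissible motion. Put
$$t_r=\min\{t\ge0:\ T(q_s(0)^{-1}q_d(t))\le\Omega t+r\}.$$
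For $0\le\varepsilon\le1/\sqrt3$, let $t_{\rm set}(\varepsilon)$ be the infimum of the times after which an admissible motion can keep $m(q_e)\le\varepsilon$. Then
$$t_{\psi(\varepsilon)}\le t_{\rm set}(\varepsilon)\le t_{\ln(1+2\varepsilon)}.$$
In particular, the minimum time to exact tracking is $t_0$.

**Corollary 2.** Consider (3), starting from rest, with a fixed target, known $J(t)$ and $d(t)$, and $\|\tau\|_\infty\le\tau_{\max}$. Suppose there is $a>0$ such that
$$\|J\eta+\omega\times J\omega-d\|_\infty\le\tau_{\max}\qquad\text{for all }t,\ \|\eta\|_\infty\le a,\ \|\omega\|_\infty\le\Omega.$$
Then the minimum rest-to-rest time lies between $T(q_0)/\Omega$ and $T(q_0)/\Omega+4\Omega/a$. Moreover, one motion obeying both limits satisfies
$$m(q_e(t+4\Omega/a))\le\rho(t)+2\rho(t)^2$$
for all $t$ and all compatible envelopes $\rho$.

The proofs are given in the Appendix.

### C. Envelope Selecting Suggestion

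In the setting of Theorem 3, a desired envelope $\rho_n$ can be replaced in advance by $\max\{\rho_n,m^*\}$. This envelope is compatible. It exceeds any other compatible relaxation $\rho\ge\rho_n$ by at most $2\rho^2$. If the initial attitude is unknown at design time, $4\pi/(3\sqrt3\,\Omega)$ is the shortest deadline for zero error that can always be met.

## VI. NUMERICAL EXAMPLES

The following values are direct evaluations of (9), in units of $1/\Omega$.

| Reorientation | Region | Eigenaxis time | Minimum time |
|---|---|---|---|
| $180^\circ$ about a body axis | $\mathcal R_2$ | 3.142 | 2.418 |
| $90^\circ$ about a body axis | $\mathcal R_3$ | 1.571 | 1.345 |
| Reorientation case of [2] | $\mathcal R_1$ | 1.511 | 1.414 |

In the last row, normalization and reduction to $\mathcal K$ give $q\approx(0.5105,0.6276,0.5526,0.2002)$. The optimal parameters are $(\alpha,\beta,\gamma)\approx(0.1663,0.5932,0.3316)$.

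One simulation in [2] uses $\Omega=0.0175$ rad/s and the nominal envelope $\rho(t)=0.995e^{-0.08t}+0.005$. At $t=30$ s, the two sides of (10) are $0.889$ and $0.191$. The contradiction observed there is therefore certified in advance, for every controller. By Corollary 1, the least kinematic settling time to accuracy $0.005$ is $80.22$ s.

## VII. CONCLUSION

The minimum-time problem for attitude kinematics with equal per-axis rate limits has a global closed-form solution. For a fixed target, it decides the compatibility of a common performance envelope up to a second-order widening, and that order is unavoidable for a single maneuver. The exact solution for unequal rate limits, the exact torque-limited solution, and feedback implementation under unknown inertia are not addressed here.

## VIII. APPENDIX

### A. Proof of Theorem 1

Define $F=T_k$ on $\mathcal R_k$, and extend $F$ to $\mathbb S^3$ by the symmetries of Lemma 1. We show that $F$ is the duration of an admissible word and satisfies Lemma 2.

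**Step 1. Identities.** Put
$$\sigma=\sin\beta/\sqrt2,\qquad h=2\kappa(c+3s)=\tfrac4{\sqrt3}\sin(\tfrac{2\pi}3-2\beta).$$
Then $h\ge2\kappa^2$ on $I_3$. On $I_4$ we have $h\ge2$ and $c>4s$. For all real $\alpha,\gamma$ and $\beta\in I_k$,
$$G_1(W_1)=4s_\alpha\sigma\,(c_\alpha c-2s_\alpha\sigma),\tag{12}$$
$$G_1(W_2)=-4s_\alpha c\,(c_\alpha\sigma+s_\alpha c),\tag{13}$$
$$G_2(W_3)=s_\gamma\,(hc_\gamma+2\kappa^2s_\gamma),\tag{14}$$
$$Y_4(W_3)=e^{\mathrm i\gamma}\,[uc_\delta-(h+\iota)s_\delta],\qquad\delta=\alpha-\beta,\tag{15}$$
$$G_3(W_4)=2us_\alpha\,[hc_\alpha-(3-u)s_\alpha].\tag{16}$$
The last factor of (13) is a positive multiple of $\sin(\alpha+\mu_2)$.

To obtain (12) and (13), note from the proof of Lemma 3 that $G_1$ is invariant under right multiplication by $C(\gamma)$. Moreover,
$$C(\alpha)S(\beta)=(c_\alpha c-2s_\alpha\sigma,\ \ c_\alpha\sigma+s_\alpha c-s_\alpha\sigma,\ \ c_\alpha\sigma+s_\alpha c+s_\alpha\sigma,\ \ s_\alpha c).$$
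The product $B(\alpha)S(\beta)$ is the same, with $x,y$ exchanged and $z$ negated.

For (14), $|Y_2|$ is invariant under left multiplication by $B(\alpha)$, and
$$Y_2(C(\beta)D(\gamma))=c_\gamma(c+\iota s)+s_\gamma\big(2c+s+\iota(c-2s)\big).$$

For (15), write $W_3=B(\delta)M_4D(\gamma)$ and use $Y_4(BM_4)=-h-\iota$.

For (16), we have $G_3(W_4)=2(|Y_3(A(\alpha)M_4)|^2-\kappa^2)$, and (8) gives
$$e^{-\mathrm i\beta}\,Y_3(A(\alpha)M_4)=\kappa c_\alpha+s_\alpha\big[(c+3s)u-\iota\kappa(1-u)\big].$$
Expand the squared modulus using $(c+3s)^2+3\kappa^2=4$.

We also need one inequality. On $\mathcal K$,
$$2|Y_3|^2-1=(w-y)^2-x^2+z(z-2w-2y)\le(w-x-y)(w+x-y).$$
Since $|Y_4|\ge|w-x-y|$ and $w+x-y\ge0$, the condition $G_3>0$ forces $w-x-y>0$ and $w+x-y>1$. Hence
$$G_3>0\ \Longrightarrow\ \operatorname{Re}Y_4>0\ \text{ and }\ G_2>0.\tag{17}$$

**Step 2. The words are admissible.** We prove that $\beta\in I_k$ and
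$$\begin{aligned}&0\le\alpha\le\gamma,\quad\alpha+\gamma\le\tfrac{2\pi}3&&(k=1,2),\\&0<\gamma\le\alpha\le\beta&&(k=3),\\&0<\alpha\le\gamma\le\beta&&(k=4).\end{aligned}\tag{18}$$

*Region 1.* The condition $G_1\ge0$ gives $(x-y)^2\le z(x+y-2z)$. Therefore
$$\tfrac12|Y_1|^2-1=(x-y)^2+z^2-2z(x+y)-w^2\le-w^2,$$
so $\beta$ is defined. On $\mathcal K$ we have $\arg X_1\in[0,\pi/2]$ and $\arg Y_1\in[0,\pi/3]$. It remains to show $\alpha\ge0$.

If $\beta=0$, then $\alpha=\gamma\ge0$. Otherwise (7) gives $\alpha>-\pi/2$, and by (12) a negative $\alpha$ would imply $G_1<0$.

*Region 2.* Here $0<|Y_2|\le1$, $\arg Y_2\in[0,\pi/2]$ and $\arg X_2\in[0,2\pi/3]$. Also,
$$\operatorname{Im}(X_2\overline{Y_2})/\sqrt3=w(x+y-2z)+(x-y)(x+y+z)\ge0.$$
Thus $\arg X_2\ge\arg Y_2$, which gives $\alpha\ge-\mu_2/2$. By (13), $\alpha\le0$ would then imply $G_1\ge0$. Hence $\alpha>0$.

*Region 3.* The condition $G_2>0$ gives $w(x-y)>xy-z^2\ge y(x-y)$, so $w>y$. Consequently $\arg Y_3\in(-\pi/3,0]$ and
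$$0<|Y_3|^2=w^2+y^2+z^2-wy-wz-yz\le1.$$
Since $\arg X_3\in[0,\pi/2]$ and $\mu_3\in[0,\pi/6]$, equation (7) gives $-\pi/4<\gamma\le\alpha<\pi/2$. In this range the second factor of (14) is positive. Hence $\gamma>0$.

Suppose that $\delta=\alpha-\beta>0$. The imaginary part of (15) gives
$$0\le\sqrt3z=(uc_\delta-hs_\delta)\sin\gamma-\cos\gamma\sin\delta.$$
Thus $uc_\delta-hs_\delta>0$. In particular $u>0$, so $\beta\in I_4$ and $h\ge2$. It follows that
$$|Y_4|\le uc_\delta-(h-\sqrt3)s_\delta<u=2|Y_3|^2-1.$$
This contradicts $G_3\le0$. Hence $\alpha\le\beta$.

*Region 4.* Here $|Y_4|<2|Y_3|^2-1\le1$, so $\beta\in I_4$. By (17), $\arg Y_4\in[0,\pi/2)$. Also $\arg X_4\in[0,\pi/3]$. Thus $-\pi/2<\alpha\le\gamma$ and $\alpha+\gamma\le\pi/3$. Equation (16) and $G_3>0$ force $\alpha>0$.

Write $q=A(\alpha)q'$, where $q'=W_3(\beta,\beta,\gamma)$. By (6) and (8),
$$\begin{aligned}y-z&=c_\alpha(y'-z')-s_\alpha(2x'+y'+z'),\\y'-z'&=2\kappa s_{\beta-\gamma},\\2x'+y'+z'&=c_\gamma(6cs+2s^2)+s_\gamma(2c^2-2cs-8s^2)>0.\end{aligned}$$
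Since $y\ge z$, we obtain $\gamma\le\beta$.

This proves (18). By Lemma 3, $W_k$ reaches $q$ in time $F(q)$, so $T\le F$.

**Step 3. Continuity.** Call a representation $q=W_k(\alpha,\beta,\gamma)$ of a point of $\mathcal K$ *proper* if $\beta\in I_k$, $\alpha,\gamma\ge0$ and $\alpha+\gamma\le\pi$. Two facts follow from (6):

- Every proper representation of type $k$ has duration $T_k(q)$, because $\alpha+\gamma+\mu_k\in[0,3\pi/2]$ must equal $\arg X_k(q)\in[0,\pi]$.
- If $Y_k(M_k)=0$, the endpoint and the duration depend on $\alpha,\gamma$ only through their sum.

Let $q_n\in\mathcal R_k$ converge to $q$. Along a subsequence the parameters converge. This gives a proper representation of $q$ of type $k$, whose duration is the limit of $F(q_n)$. It suffices to rewrite it, with the same duration, as a proper representation of the type of the region containing $q$. There is nothing to prove if $q\in\mathcal R_k$. Since $\mathcal R_1$ is closed, three cases remain.

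*Case $k=2$.* Here $q\in\mathcal R_1$ and $G_1=0$. By (13), either $\alpha=0$ or $\cos\beta=0$. In the second case we may also take $\alpha=0$, by transferring it to $\gamma$. The word is then of type 1.

*Case $k=3$.* Here $G_2=0$. By (14), either $\gamma=0$ or $\kappa=0$, so we may take $\gamma=0$ and $\alpha\le2\pi/3$. Then
$$q=B(\alpha)C(\beta)=W_2(\alpha,0,\beta)$$
is proper of type 2. If $q\in\mathcal R_1$, equation (13) gives $0\le G_1=-4s_\alpha^2$. Thus $\alpha=0$, and the word is also of type 1.

*Case $k=4$.* By (17), $G_3=0$. The bracket in (16) is positive, because $h\ge2$ and $\alpha<\pi/8$. Hence $\alpha=0$ or $u=0$, and we may take $\alpha=0$ and $\gamma<\pi/4$. Then $q=W_3(\beta,\beta,\gamma)$ is proper of type 3. If $G_2>0$, we are done. If $G_2=0$, continue as in the preceding case.

Thus $F$ is continuous on $\mathcal K$. Taking absolute values and sorting coordinates are continuous operations, so $F$ is continuous on $\mathbb S^3$. Also $F(1)=0$.

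**Step 4. A costate for each word.** We construct a continuous solution of
$$\dot p=p\times\omega,\qquad p\cdot\omega=\|p\|_1=1.\tag{19}$$
For $0<b\le\pi/3$, define
$$P_b(\vartheta)=\frac13\left[(1,1,1)+\frac{\big(\cos\vartheta,\ -\cos(\frac\pi3-\vartheta),\ -\cos(\frac\pi3+\vartheta)\big)}{\cos(\frac\pi3-b)}\right].\tag{20}$$
With $\dot\vartheta=\sqrt3$, this solves $\dot p=p\times C$ and satisfies $p\cdot C=1$. Its components are nonnegative for $|\vartheta|\le b$. If $b=\pi/3$, they are nonnegative for all $\vartheta$.

Let $Z(\xi_1,\xi_2,\xi_3)=(\xi_1,-\xi_3,\xi_2)$. This rotation maps $A\to B\to C\to D$, and $P_b(b)=ZP_b(-b)$.

For $k=3,4$, use $p=Z^jP_\beta(\vartheta)$ on the arc with control $Z^jC$. The phase $\vartheta$ ranges over:

- $[\beta-2\alpha,\ \beta]$ on the first arc;
- $[-\beta,\ \beta]$ on each middle arc;
- $[-\beta,\ -\beta+2\gamma]$ on the last arc.

By (18), all these intervals lie in $[-\beta,\beta]$.

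For $k=1,2$, use $p=S/2$ on the middle arc. Since
$$S/2=P_{\pi/3}(-\pi/3)=Z^{-1}P_{\pi/3}(\pi/3),$$
it continues as $P_{\pi/3}$ on a $C$-arc and as $Z^{-1}P_{\pi/3}$ on a $B$-arc.

In every case, each nonzero component $p_j$ satisfies $\omega_j=\operatorname{sign}p_j$. This proves (19).

**Step 5. Global optimality.** Near a regular point, the arc durations $t_j$ are smooth functions of $q=\prod_je^{t_jU_j/2}$, and $F=\sum_jt_j$. Let $R_j$ be the rotation matrix at the start of arc $j$. Differentiating the product gives
$$2\,dq\,q^{-1}=\sum_jR_jU_j\,dt_j.$$
By (19), $R(q(t))p(t)$ is constant. Hence $p(0)\cdot R_jU_j=1$ for each $j$. Writing $p^{\rm i}$ and $p^{\rm f}$ for the initial and final costates, we get
$$dF=p^{\rm i}\cdot(2\,dq\,q^{-1})=p^{\rm f}\cdot(2\,q^{-1}dq).\tag{21}$$

Both costates have $\ell^1$ norm one. Each symmetry acts on these two gradients by a signed permutation and possibly exchanges them. Thus the derivative bound of Lemma 2 holds at every image of a regular point.

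All remaining points lie in the zero set $N$ of the product, over all symmetries, of
$$wz(x-y)(y-z)\,G_1G_2\,\big[(2|Y_3|^2-1)^2-|Y_4|^2\big].$$
No factor vanishes identically on $\mathbb S^3$, so by analyticity $N\ne\mathbb S^3$. Lemma 2 gives $F\le T$. Therefore $F=T$.

**Step 6. Uniqueness.** Let $q$ be a regular point of $\mathcal R_3$ or $\mathcal R_4$, and let $\tilde\omega$ be any optimal control. Solve $\dot{\tilde p}=\tilde p\times\tilde\omega$ backward from $p^{\rm f}$.

For any control $\omega'$ with $\|\omega'\|_\infty\le1$, the control $\tilde\omega+\epsilon(\omega'-\tilde\omega)$ reaches a point at which $T\le T(q)$. Differentiating at $\epsilon=0^+$ and using (21) gives
$$\int\tilde p\cdot(\omega'-\tilde\omega)\,dt\le0.$$
Hence $\tilde\omega_j=\operatorname{sign}\tilde p_j$ almost everywhere on $\{\tilde p_j\ne0\}$.

This determines $\tilde p$ and $\tilde\omega$ as long as no component vanishes. The costate of Step 4 has a zero component only at phase $\pm\beta$. There it equals $(1-r,r,0)$ up to a power of $Z$, with $0<r<1/2$ because $0<\beta<\pi/3$. The vanishing component has derivative $\pm(1-2r)\ne0$, whatever the value of its own control. So it crosses zero, and the backward continuation is unique. Thus $\tilde\omega$ is the control of $W_k$.

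By (18), all four arcs have positive length in $\mathcal R_4$. A regular point of $\mathcal R_4$ is exhibited in part C below. ∎

### B. Proof of Theorem 2

The lower bound follows from $\|\omega\|_2\le\sqrt3$.

For the upper bound, take $q\in\mathcal K\setminus N$. Keep $w$ fixed and rotate $v$ along a great circle toward $(\|v\|_2,0,0)$. This path stays in $\mathcal K$ and meets $N$ finitely often. Its direction is that of conjugation by $\xi=(0,z,-y)$, since $\xi\times v=(y^2+z^2,-xy,-xz)$. By (21), the derivative of $T$ in this direction is
$$z\Delta_2+y\Delta_3,\qquad\Delta_2=p^{\rm i}_2-p^{\rm f}_2,\quad\Delta_3=p^{\rm f}_3-p^{\rm i}_3.$$

The signs of the first and last controls give $\Delta_3\ge0$ for $k=2,3,4$, and $\Delta_2\ge0$ for $k=3$. In the remaining cases, (20) gives
$$\begin{aligned}
k=1:&\quad3\Delta_2=2\sin(\alpha+\gamma)\sin(\tfrac{2\pi}3+\alpha-\gamma),\qquad3\Delta_3=2\sin(\alpha+\gamma)\sin(\gamma-\alpha),\\
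k=2:&\quad3\Delta_2=2\sin(\tfrac{2\pi}3-\alpha-\gamma)\sin(\gamma-\alpha),\\
k=4:&\quad3\cos(\tfrac\pi3-\beta)\,\Delta_2=\cos(\tfrac\pi3-\beta+2\alpha)-\cos(\tfrac\pi3-\beta+2\gamma).
\end{aligned}$$
All are nonnegative by (18). Hence $T(q)\le T_{\rm ax}(\theta)$, and continuity extends this to every $q$.

The axis point lies in $\mathcal R_4$ for $0<\theta<\pi/2$ and in $\mathcal R_3$ for $\pi/2<\theta<\pi$. On each interval the parameters are smooth in $\theta$. The calculation leading to (21) therefore gives $T_{\rm ax}'=p_1^{\rm f}>0$.

Finally, $(0,1,0,0)\in\mathcal R_2$, with $\beta=0$ and $\arg X_2=2\pi/3$. Equation (9) gives $T_{\rm ax}(\pi)=4\pi/(3\sqrt3)$. ∎

### C. Proof of Theorem 3

(i) The first assertion is witnessed by $q_e^*$. If an admissible motion satisfies (4) and $\rho(t)\le1/\sqrt3$, then Lemma 1 gives
$$T(q_0)\le\Omega t+T(q_e(t))\le\Omega t+\psi(\rho(t)).$$
This is (10). Consequently,
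$$T(q_e^*(t))\le\max\{T(q_0)-\Omega t,\,0\}\le\psi(\rho(t)).\tag{22}$$

The second bound in (2) now gives $m^*\le\sqrt3\rho$, which is also trivially true when $\rho>1/\sqrt3$. For $\rho\ge3/8$ we have $\sqrt3\rho\le\rho+2\rho^2$, so (11) holds in that range.

For $\rho\le3/8$, the first bound in (2) gives
$$m^*\le f(\rho):=\tfrac12(e^{\psi(\rho)}-1).$$
The power series of $f$ starts with $\rho$ and has nonnegative coefficients. Thus $(f(\rho)-\rho)/\rho^2$ is increasing. Since $f(3/8)<0.632<\frac38+2(\frac38)^2$, inequality (11) follows.

(ii) Scale time so that $\Omega=1$. Let $q_0$ have positive scalar part and vector part $\epsilon(13,3,1)$, where $\epsilon>0$ is small. Then
$$G_2=10\epsilon+O(\epsilon^2),\qquad G_3=8\epsilon+O(\epsilon^2),$$
so $q_0$ is a regular point of $\mathcal R_4$. Its parameters are $(\alpha,\beta,\gamma)=\sqrt3\,\epsilon\,(2,4,3)+O(\epsilon^2)$.

Suppose one motion satisfies $m(q_e)\le\rho+\lambda\rho^2$ for every compatible $\rho$. Choosing $\rho=m^*$ shows that it reaches the target at time $T(q_0)$. By uniqueness, it coincides with $q_e^*$ until then. It therefore applies $-D$ for time $6\epsilon+O(\epsilon^2)$, followed by $-C$. Quaternion multiplication gives
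$$m^*(6\epsilon)=10\epsilon-12\epsilon^2+O(\epsilon^3).$$

Compare this with the motion that applies $-D$ for time $4\epsilon$, then $-C$ for time $2\epsilon$, and then stops. Its error profile is a compatible envelope $\rho$, with
$$\rho(6\epsilon)=10\epsilon-14\epsilon^2+O(\epsilon^3).$$
In both calculations the first component is the largest. The other two are, to first order, $(6\epsilon,-2\epsilon)$ and $(4\epsilon,-2\epsilon)$, respectively.

We obtain $2\epsilon^2\le100\lambda\epsilon^2+O(\epsilon^3)$. This is false for small $\epsilon$ when $\lambda<1/50$. ∎

### D. Proof of Corollary 1

The time $t_r$ exists because $T$ is continuous and bounded. If $m(q_e(t))\le\varepsilon$, Lemma 1 gives
$$T(q_s(0)^{-1}q_d(t))\le\Omega t+\psi(\varepsilon).$$
This proves the lower bound.

For the upper bound, let $r=\ln(1+2\varepsilon)$. By continuity and the minimality of $t_r$, the optimal maneuver to $q_d(t_r)$ takes time $t_r+\delta$, with $0\le\Omega\delta\le r$. Execute it, and then follow $q_d$ with delay $\delta$. This motion is admissible.

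For every $t\ge t_r$, the remaining path from $q_s(t)$ to $q_d(t)$ takes time $\delta$. Hence $T(q_e(t))\le r$, and (2) gives $m(q_e(t))\le\varepsilon$. ∎

### E. Proof of Corollary 2

The lower bound is kinematic. For the upper bound, follow the path of $q_e^*$ and stop at each junction. Each arc has a fixed body axis. An arc of length $L=\int\|\omega\|_\infty\,dt$ can be traversed from rest to rest, with $\|\dot\omega\|_\infty\le a$, in time at most $L/\Omega+\Omega/a$. The required torque is allowed by hypothesis, and there are at most four arcs.

Until arrival, the lag $\Omega t-\int_0^t\|\omega\|_\infty\,dt'$ is nondecreasing, and at arrival it is at most $4\Omega^2/a$. Hence
$$T(q_e(t+4\Omega/a))\le\max\{T(q_0)-\Omega t,\,0\}.$$
The argument following (22) gives the envelope bound. ∎
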